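\documentclass[11pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem*{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem*{prop}{Proposition}
\newtheorem*{compl}{Complement}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{\Alph{lem}}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand\sd{\mathbb{S}^d}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\osc}{osc}

\title{On the Monte-Carlo error of randomly rotated points on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that on the sphere $\sd$, $d\ge2$, one random rotation of $n$ well-chosen points gives an equal-weight estimator whose worst-case mean squared error on $L^2$ is $(1+o(1))/n$, as for independent points. The least possible excess over $1/n$ is of order exactly $n^{-2}$ if $d\ge5$, and is $n^{-2+o(1)}$ if $d=4$. For $d=2,3$, our upper and lower bounds on the excess do not match.
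\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Let $\mu$ be the uniform probability measure on the unit sphere $\sd\subset\mathbb R^{d+1}$. An $n$-tuple $Z=(Z_1,\dots,Z_n)$ of random points, each of law $\mu$, gives an unbiased estimator of integrals, with \emph{worst-case mean squared error}
\[\MSE(Z):=\sup_{\Vert f\Vert_{L^2(\mu)}=1}\Var\Big(\frac1n\sum_{i=1}^nf(Z_i)\Big).\]
Pinochet Lobos \cite{PL} proved that $\MSE(Z)\ge1/n$, which is the value for independent points. He compared this bound with the tuples of Lubotzky, Phillips and Sarnak \cite{LPS} on $\mathbb S^2$, obtained by applying $n$ \emph{fixed rotations} to one \emph{random point}. Their error is $4(n-1)/n^2$.

Here we exchange the two roles, and apply one \emph{random rotation} to $n$ \emph{fixed points}. For $x=(x_1,\dots,x_n)\in(\sd)^n$ and $U$ Haar distributed in $SO(d+1)$, let $Ux:=(Ux_1,\dots,Ux_n)$. This is a common way to make a deterministic quadrature unbiased (see for instance \cite{PBD}). The tuple $Ux$ is rigid: its mutual distances are not random, and the worst integrand is chosen with full knowledge of them. How much does rigidity cost?

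On the circle, simultaneous Diophantine approximation gives $\MSE(Ux)=1$ for every $x$. We show that on all higher spheres rigidity costs nothing to first order, and that for $d\ge5$ it costs as much as losing a bounded number of sample points.

\begin{thm}
Let $d\ge2$.
\begin{enumerate}
\item If $n$ is large enough in terms of $d$, every $x\in(\sd)^n$ satisfies
\[\MSE(Ux)\ge\frac1n+\frac{e^{-d-3}}{n^2}.\]
\item If $d\in\{2,3,4\}$, there are configurations $x\in(\sd)^n$ such that, as $n\to\infty$,
\[\MSE(Ux)\le\frac1n+n^{-2+\frac{4-d}{d+2}+o(1)}.\]
\item If $d\ge5$, there is a constant $C_d$ such that, for every $n$, some $x\in(\sd)^n$ satisfies
\[\MSE(Ux)\le\frac1n+\frac{C_d}{n^2}.\]
\end{enumerate}
\end{thm}

For a given pair potential, averaging shows that some configuration has at most the mean energy of independent points. By the theorem, a single configuration achieves this for all positive definite potentials, up to the energy of a bounded number of pairs.

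\begin{cor}
Let $d\ge5$. For every $n$, there is $x\in(\sd)^n$ such that, for every continuous $K:[-1,1]\to\mathbb R$ for which $K(y\cdot z)$ is a positive definite kernel on $\sd$,
\[\sum_{i\ne j}K(x_i\cdot x_j)\le n(n-1)\iint K(y\cdot z)\diff\mu(y)\diff\mu(z)+C_dK(1).\]
For large $n$, this fails if $C_d$ is replaced by a number smaller than $e^{-d-3}$.
\end{cor}

\begin{rem}
For symmetric families of fixed rotations, the factor $4$ of \cite{LPS} cannot be lowered \cite{PP}. Applying the rotations of \cite{LPS} to a fixed point of $\mathbb S^2$ gives, by formula \eqref{mse} below, a configuration with $\MSE(Ux)\le4(n-1)/n^2$ whenever $n-1$ is a prime congruent to $1$ modulo $4$. This is the best earlier bound that we know for rigid tuples. The theorem replaces it by $1/n+n^{-3/2+o(1)}$. Formula \eqref{mse} itself is known, see \cite{KSP}.

Much work has been devoted to configurations that integrate smooth functions well \cite{BSSW}, such as the well-separated designs of \cite{BRV}. Our problem calls for different ones: a proposition below shows that well-separated configurations always lose a constant factor.

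The lower bound uses the linear programming method of \cite{DGS}, with a test function whose sign pattern recalls \cite{BCK}. For the upper bounds, we draw new points from a slightly tilted density in order to cancel earlier errors. For linear statistics, this idea appears in online thinning \cite{DFGR} and in the self-balancing walk \cite{ALS}. Here it is applied to the distribution of distances, which is quadratic: one new point creates up to $n$ distances at once. In the plane, Pach and Spencer \cite{PS} combined random and explicit points to make the gaps between distances small.

We do not determine the exponent of the excess for $d=2,3$, nor whether the factor $n^{o(1)}$ can be removed for $d=4$.
\end{rem}

\section{Proofs}

We begin with notation. Let $\sigma$ be the law on $[-1,1]$ of $y\cdot z$, for $z$ of law $\mu$. A function $F$ of $t\in[-1,1]$ is also viewed as a function of $\theta\in[0,\pi]$, where $t=\cos\theta$. We write $F'$ for its derivative \emph{in $\theta$}, $\Vert F\Vert_2$ for its norm in $L^2(\sigma)$, and $\nu(F)$ for its integral against a measure $\nu$.

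Let $D_\ell\asymp\ell^{d-1}$ be the dimension of the space of spherical harmonics of degree $\ell\ge1$; note that $D_\ell\ge\ell$. Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$. We have $\Vert P_\ell\Vert_2^2=1/D_\ell$ and $F=\sum_{\ell\ge0}D_\ell\hat F(\ell)P_\ell$, where $\hat F(\ell):=\sigma(FP_\ell)$. Moreover, $P_\ell(y\cdot z)=\langle e_\ell(y),e_\ell(z)\rangle$ for unit vectors $e_\ell(y)\in\mathbb R^{D_\ell}$, and $tP_\ell$ is a convex combination of $P_{\ell-1}$ and $P_{\ell+1}$. We shall use the classical estimate
\begin{equation}\label{geg}
|P_\ell|+\ell^{-1}|P_\ell'|\lesssim(1+\ell\sin\theta)^{-(d-1)/2}.
\end{equation}
It follows from \cite[Theorem 7.32.2]{Sz}, since $\diff P_\ell/\diff t$ is $\ell(\ell+d-1)/d$ times the polynomial $P_{\ell-1}$ of dimension $d+2$.

Tuples are identified with their counting measures. For a finite measure $\Lambda$ on $\sd$, let $\pi_y\Lambda$ be its image under $z\mapsto y\cdot z$, minus $\Lambda(\sd)\sigma$. Put
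\[u^\Lambda_F(y):=(\pi_y\Lambda)(F),\qquad v_\ell(\Lambda):=\int e_\ell\diff\Lambda .\]
The function $u^\Lambda_F$ has zero mean. Define $F*G$ by $\widehat{F*G}=\hat F\hat G$. The Funk--Hecke formula gives, for $\ell\ge1$,
\begin{equation}\label{fh}
\begin{gathered}
\int e_\ell\,u_F^\Lambda\diff\mu=\hat F(\ell)v_\ell(\Lambda),\qquad\int F(y\cdot z)u^\Lambda_G(z)\diff\mu(z)=u^\Lambda_{F*G}(y),\\
\Vert u_F^\Lambda\Vert_{L^2(\mu)}^2=\sum_{\ell\ge1}D_\ell\hat F(\ell)^2|v_\ell(\Lambda)|^2 .
\end{gathered}
\end{equation}
If $f=\sum f_\ell$ is the expansion of $f$ in spherical harmonics, the same formula gives $\E[f(Uy)f(Uz)]=\sum_\ell\Vert f_\ell\Vert^2P_\ell(y\cdot z)$. Therefore
\begin{equation}\label{mse}
\MSE(Ux)=\frac1n+\frac1{n^2}\sup_{\ell\ge1}T_\ell(x),\qquad T_\ell(x):=\sum_{i\ne j}P_\ell(x_i\cdot x_j)=|v_\ell(x)|^2-n .
\end{equation}

\begin{proof}[Proof of the theorem, part (1)]
By \eqref{geg}, $T_{2k}(x)$ tends to the number of ordered pairs $i\neq j$ with $x_i=\pm x_j$. So we may assume that the points are distinct.

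Let $\tau:=(1+t)/2$ and $\mathcal L:=(1-t^2)\partial_t^2-d\,t\,\partial_t$, so that $\mathcal LP_\ell=-\ell(\ell+d-1)P_\ell$. The polynomial $\tau^M$ is a nonnegative combination of the $P_\ell$. Hence $F:=\mathcal L^2(\tau^M)$ is a nonnegative combination of the $P_\ell$ with $\ell\ge1$, and
\[\sum_{i\ne j}F(x_i\cdot x_j)\le F(1)\sup_{\ell\ge1}T_\ell(x).\]
Apply twice the identity $\mathcal L\tau^M=M(M-1+\frac d2)\tau^{M-1}-M(M-1+d)\tau^M$. We find $F=\tau^{M-2}q_M(M(1-\tau))$, where $q_M$ is quadratic and, coefficientwise,
\[M^{-2}q_M(y)\longrightarrow y^2-(d+2)y+\tfrac14d(d+2)\qquad(M\to\infty).\]
So for large $M$ we have $q_M(y)\ge q_M(0)=F(1)>0$ for all $y\ge d+3$.

Let $\tau_{ij}:=(1+x_i\cdot x_j)/2=1-|x_i-x_j|^2/4$ and $\tau_0:=\max_{i\ne j}\tau_{ij}$. By a volume comparison, $0<1-\tau_0\lesssim n^{-2/d}$. Thus $M:=\lceil(d+3)/(1-\tau_0)\rceil$ is large when $n$ is, and
\begin{equation}\label{low}
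\sup_{\ell\ge1}T_\ell(x)\ge\sum_{i\ne j}\tau_{ij}^M .
\end{equation}
The right side is at least $2\tau_0^M$, which tends to $2e^{-d-3}$ uniformly in $x$.
\end{proof}

For the upper bounds, we add points in blocks of decreasing size. Each block cancels, in conditional expectation, a smoothed version of the fluctuation that the previous block left in the distribution of distances. One block is also repelled by the earlier points, which makes $T_\ell$ negative in low degrees. When $d\ge5$, we finish by rearranging a few very short distances by hand.

Fix an integer $J$, large in terms of $d$, and let $\eps:=1/(J+3)$. Implicit constants may depend on $d$ and $J$, and $n$ is large. We write $X\prec Y$ if, for all $\kappa,q>0$,
\[\mathbb P\big(|X|>n^\kappa Y+n^{-q}\big)\le n^{-q}\]
for large $n$, uniformly in any deterministic parameters. Logarithms are absorbed by $\prec$, and polynomially many such bounds hold simultaneously. In particular, by a net argument, a bound $X(y)\prec Y$ for each $y\in\sd$ gives $\Vert X\Vert_\infty\prec Y$ if $X$ is $n^{O(1)}$-Lipschitz.

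A function of $\theta$ is \emph{tame} if it is deterministic, and its supremum norm and Lipschitz constant are $n^{O(1)}$. A random positive measure $\Lambda$ on $\sd$, of mass at most $n$, is \emph{regular} if
\[\Vert u_F^\Lambda\Vert_\infty\prec\sqrt n\,\Vert F\Vert_2+\Vert F\Vert_\infty\qquad\text{for all tame }F.\]

\medskip\noindent\emph{Smoothing.}
Let $w(t):=\sigma([|t|,1])+1/n$, so that $nw\asymp1+n\sin^d\theta$. The coordinate $\xi(t):=\int_{-1}^t\diff\sigma/w$ ranges over $[0,2\log(1+n/2)]$. Given $\delta\in[1/n,1]$, cut this range into equal intervals of length between $\delta/2$ and $\delta$. Let $h_I$ be the corresponding hat functions, piecewise linear in $\xi$. They are tame, their sum is $1$, and there are $O(\delta^{-1}\log n)$ of them. Since $|\diff\log w/\diff\xi|\le1$, we have
\[\sigma_I:=\sigma(h_I)\asymp\delta w(t)\ge\delta/n\qquad\text{for all $t$ in the support of }h_I .\]
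For a signed measure $\nu$ on $[-1,1]$, set
\[Q\nu:=\sum_I\frac{\nu(h_I)}{\sigma_I}h_I,\qquad\Vert\nu\Vert_\delta^2:=\sum_I\frac{\nu(h_I)^2}{\sigma_I},\]
and let $QF:=Q(F\sigma)$. Then $Q1=1$, and $Q$ is a contraction of $L^2(\sigma)$ and of $L^\infty$. The expression $\lambda(Q\nu)$ is symmetric in the measures $\lambda$ and $\nu$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{q1}
|\lambda(Q\nu)|\le\Vert\lambda\Vert_\delta\Vert\nu\Vert_\delta,\qquad\Vert Q\nu\Vert_2\le\Vert\nu\Vert_\delta,\qquad\Vert Q\nu\Vert_\infty\lesssim\sqrt{n/\delta}\,\Vert\nu\Vert_\delta .
\end{equation}
Let $F$ be Lipschitz, and let $\osc_I$ denote the oscillation on the support of $h_I$. We have $|F-QF|\le\sum_Ih_I\osc_IF$ and $(\osc_IF)^2\le2\osc_I(F|F|)\le4\int_{\operatorname{supp}h_I}|FF'|\diff\theta$. Hence
\begin{equation}\label{q2}
\sqrt{n/\delta}\,\Vert F-QF\Vert_2+\Vert F-QF\Vert_\infty\lesssim V(F),\qquad V(F)^2:=\int_0^\pi nw\,|FF'|\diff\theta .
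\end{equation}

\begin{lem}\label{A}
Let $\Lambda$ be regular. Then $\sup_y\Vert\pi_y\Lambda\Vert_\delta^2\prec n/\delta$ and, simultaneously for all $\ell\ge1$,
\[\Vert u^\Lambda_{P_\ell}\Vert_\infty\prec\sqrt{n/D_\ell}+1,\qquad|v_\ell(\Lambda)|\prec\sqrt n .\]
\end{lem}

\begin{proof}
The function $F=1/w$ is tame, with $\sigma(F)\lesssim\log n$, $\Vert F\Vert_2^2\le2n$ and $\Vert F\Vert_\infty=n$. So
\begin{equation}\label{w}
\sup_y\int\frac{\diff\Lambda(z)}{w(y\cdot z)}\prec n .
\end{equation}
By regularity, $(\pi_y\Lambda)(h_I)\prec\sqrt{n\sigma_I}+1$. Trivially, $|(\pi_y\Lambda)(h_I)|\le n\sigma_I+\int h_I(y\cdot z)\diff\Lambda(z)$. Square the first bound if $n\sigma_I\ge1$, and multiply the two bounds otherwise. We get, simultaneously for all $y$ and $I$,
\[(\pi_y\Lambda)(h_I)^2\prec n\sigma_I+\int h_I(y\cdot z)\diff\Lambda(z).\]
Now divide by $\sigma_I$ and sum. Since $\sum_Ih_I/\sigma_I\lesssim1/(\delta w)$, the first claim follows from \eqref{w}.

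The bound on $u^\Lambda_{P_\ell}$ follows from regularity if $\ell\le n^3$. If $\ell>n^3$, then \eqref{geg} gives $|P_\ell|\lesssim1/(nw)$ (distinguish whether $\sin\theta\le1/n$), and \eqref{w} applies. Finally, use $|v_\ell(\Lambda)|^2=D_\ell\Vert u^\Lambda_{P_\ell}\Vert^2_{L^2(\mu)}$ if $D_\ell\le n$, and $|v_\ell(\Lambda)|^2=\int u^\Lambda_{P_\ell}\diff\Lambda$ otherwise.
\end{proof}

\noindent\emph{The construction.}
We draw blocks $B_0,\dots,B_J$ of sizes $m_0,\dots,m_J$. Here $m_s:=\lfloor n^{1-(s-1)\eps}\rfloor$ for $s\ge2$, so that $m_J\le n^{4\eps}$. The remaining points are shared as equally as possible between $B_0$ and $B_1$, so that $\sum m_s=n$. Let $A_s:=B_0+\dots+B_s$ and $A_{-1}:=0$. Let $\omega_s$ be the sum of the Dirac masses at $x_i\cdot x_j$, over the ordered pairs $i\ne j$ of points of $A_s$ that are not both in $A_{s-1}$. The fluctuation created by $B_s$ is
\[\nu_s:=\omega_s-\E[\omega_s\mid A_{s-1}].\]

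For $0\le r<J$, the fluctuation $\nu_r$ is corrected by the block of index $r^+:=\max(r+1,2)$, through its distances to a reference block $R_r$. We take $R_0:=B_1$, and $R_r:=B_0$ for $r\ge1$. In each case, the reference block can be revealed before $B_r$ is drawn. Let $Q_r$ be the smoothing operator with parameter $\delta_r:=n^{4\eps}/m_r$, and let
\[\Psi_r:=\frac{Q_r\nu_r}{2|R_r|}.\]
For the repulsion, let $L:=n^{(1-6\eps)/d}$. Define a polynomial $\Phi$ by $\hat\Phi(\ell):=\min(1,(L/\ell)^d)$ for $1\le\ell\le n$, and $\hat\Phi(\ell):=0$ otherwise. It satisfies
\begin{equation}\label{phi}
\Vert\Phi\Vert_2^2\lesssim n^{1-6\eps},\qquad\Vert\Phi\Vert_\infty\le\sum_\ell D_\ell\hat\Phi(\ell)\lesssim n^{1-6\eps}\log n .
\end{equation}
Set
\[W_s:=\sum_{r:\,r^+=s}u^{R_r}_{\Psi_r}+\one_{s=3}\,u^{A_2}_\Phi .\]
This function has zero mean and is determined by the earlier blocks, and $W_0=W_1=0$. Given the earlier blocks, the points of $B_s$ are independent, with density $p_s:=1-W_s/m_s$ if $\Vert W_s\Vert_\infty\le m_s$, and $p_s:=1$ otherwise. In all cases, $p_s\le2$.

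\begin{lem}\label{B}
For $0\le s\le J$, the following hold.
\begin{enumerate}
\item[(i)] $\Vert W_s\Vert_\infty\prec n^{-\eps}m_s$.
\item[(ii)] The measures $m_sp_s\mu$ and $B_s$ are regular.
\item[(iii)] $\nu_s(F)\prec\sqrt{m_sn}\,\Vert F\Vert_2+\Vert F\Vert_\infty$ for tame $F$.
\end{enumerate}
\end{lem}

By (i), the event $p_s\ne1-W_s/m_s$ can be ignored in all estimates involving $\prec$.

\begin{proof}
We start with a general bound. Let $\bar A_r:=A_{r-1}+(m_r-1)p_r\mu$. Let $F$ be a bounded function determined by the blocks before $B_r$, or by $B_1$ if $r=0$, and condition on these blocks. If $z_1,\dots,z_{m_r}$ are the points of $B_r$, the Hoeffding decomposition reads
\[\nu_r(F)=2\sum_i\big(u_F^{\bar A_r}(z_i)-\E u_F^{\bar A_r}(z_i)\big)+\sum_{i\ne j}g(z_i,z_j),\]
where $g$ is the kernel $F(y\cdot z)$ centered in each variable. We have $|g|\le4\Vert F\Vert_\infty$, and $\sup_y\E g(y,z_1)^2\lesssim\Vert F\Vert_2^2$ because $p_r\le2$. Bernstein's inequality and the Complement at the end of the paper give
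\begin{equation}\label{n0}
\nu_r(F)\prec\sqrt{m_r}\,\Vert u_F^{\bar A_r}\Vert_{L^2(\mu)}+\Vert u_F^{\bar A_r}\Vert_\infty+m_r\Vert F\Vert_2+\Vert F\Vert_\infty .
\end{equation}
If (ii) holds up to the index $r$, then $\bar A_r$ is regular. So \eqref{fh} and Lemma \ref{A} yield
\begin{equation}\label{n1}
\nu_r(F)\prec\sqrt{m_rn}\,\Vert F\Vert_2+\Vert u_F^{\bar A_r}\Vert_\infty+\Vert F\Vert_\infty .
\end{equation}
In particular, (iii) follows from (ii). We prove (i) and (ii) by induction on $s$.

(i) Let $r^+=s$ and $y\in\sd$. By symmetry, $u^{R_r}_{\Psi_r}(y)=\nu_r(F)/(2|R_r|)$ with $F:=Q_r(\pi_yR_r)$. The choice of $R_r$ allows us to use this $F$ in \eqref{n1}. By \eqref{q1} and Lemma \ref{A},
\[\Vert F\Vert_2\prec\sqrt{n/\delta_r},\qquad\Vert F\Vert_\infty+\Vert u_F^{\bar A_r}\Vert_\infty\prec n/\delta_r .\]
Therefore
\[u^{R_r}_{\Psi_r}(y)\prec\sqrt{m_r/\delta_r}+1/\delta_r\lesssim n^{-2\eps}m_r\lesssim n^{-\eps}m_s .\]
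The measure $\nu_r$ has total variation at most $2n^2$, so this function of $y$ is $n^{O(1)}$-Lipschitz, and the bound holds for its supremum. For $s=3$, the regularity of $A_2$ and \eqref{phi} also give $\Vert u_\Phi^{A_2}\Vert_\infty\prec n^{1-3\eps}\lesssim n^{-\eps}m_3$.

(ii) Let $r^+=s$. By (iii), $\nu_r(h_I)^2\prec m_rn\sigma_I+1\lesssim m_rn\sigma_I$. Hence $\Vert\nu_r\Vert^2_{\delta_r}\prec m_rn/\delta_r\le n^3$. Using \eqref{q1}, and (iii) again, we obtain
\begin{equation}\label{psi}
\Vert\Psi_r\Vert_2^2\prec n,\qquad\hat\Psi_r(\ell)=\frac{\nu_r(Q_rP_\ell)}{2|R_r|}\prec\frac{\sqrt{m_rn/D_\ell}+1}{n}.
\end{equation}
Let $F$ be tame. By \eqref{fh}, $u_F^{m_sp_s\mu}=-\sum_{r^+=s}u^{R_r}_{F*\Psi_r}-\one_{s=3}u^{A_2}_{F*\Phi}$. The Cauchy--Schwarz inequality and Lemma \ref{A} give
\[\Vert u^{R_r}_{F*\Psi_r}\Vert_\infty^2\le\Vert F\Vert_2^2\sum_{\ell\ge1}D_\ell\hat\Psi_r(\ell)^2\Vert u^{R_r}_{P_\ell}\Vert_\infty^2\prec\Vert F\Vert_2^2\Big(n\sum_{1\le\ell\le n}\hat\Psi_r(\ell)^2+\Vert\Psi_r\Vert_2^2\Big)\prec n\Vert F\Vert_2^2 .\]
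The polynomial $F*\Phi$ is tame, with $\Vert F*\Phi\Vert_2\le\Vert F\Vert_2$ and $\Vert F*\Phi\Vert_\infty\le\Vert F\Vert_2\Vert\Phi\Vert_2$. So $\Vert u^{A_2}_{F*\Phi}\Vert_\infty\prec\sqrt n\Vert F\Vert_2$ when $s=3$. This shows that $m_sp_s\mu$ is regular.

Finally, given the earlier blocks, $u_F^{B_s}(y)-u_F^{m_sp_s\mu}(y)$ is a sum of independent centered terms, of total variance at most $2m_s\Vert F\Vert_2^2$. By Bernstein's inequality and a net argument, $B_s$ is regular.
\end{proof}

Let $x:=A_J$, $T_\ell:=T_\ell(x)$ and $\omega:=\sum_s\omega_s$. The part of the fluctuations that is never corrected is
\[\tilde\nu(F):=\sum_{r<J}\nu_r(F-Q_rF)+\nu_J(F).\]
We have $\tilde\nu(1)=0$. By Lemma \ref{B}(iii) and \eqref{q2}, for tame $F$,
\begin{equation}\label{left}
\tilde\nu(F)\prec n^{2\eps}\big(V(F)+\sqrt n\,\Vert F\Vert_2+\Vert F\Vert_\infty\big).
\end{equation}
Put
\[a_\ell:=\frac n{\sqrt{D_\ell}}+1,\qquad\Delta_\ell:=|A_2|\Big(2\hat\Phi(\ell)-\big(1-\tfrac1{m_3}\big)\hat\Phi(\ell)^2\Big)\asymp n\hat\Phi(\ell).\]

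\begin{lem}\label{C}
For $1\le\ell\le n^7$, we have
\[T_\ell=-\Delta_\ell+\tilde\nu(P_\ell)+E_\ell,\qquad\text{where}\quad E_\ell\prec a_\ell^2/n+a_\ell\hat\Phi(\ell).\]
For $1\le\ell\le L$, we also have $n+T_\ell\prec n^{1-\eps}$.
\end{lem}

\begin{proof}
We drop $\ell$ from $a_\ell$, $v_\ell$, $\hat\Phi(\ell)$ and $\hat\Psi_r(\ell)$. By \eqref{fh}, the conditional mean of $v(B_s)$ is $-b_s$, where
\[b_s:=\sum_{r^+=s}\hat\Psi_r\,v(R_r)+\one_{s=3}\hat\Phi\,v(A_2).\]
It follows that
\begin{equation}\label{step}
\omega_s(P_\ell)=\nu_s(P_\ell)-2\langle v(A_{s-1}),b_s\rangle+(1-1/m_s)|b_s|^2 .
\end{equation}
We know that $|v(B_s)|\prec\sqrt n$, $\nu_s(P_\ell)\prec a$ and $\hat\Psi_r\prec a/n$. Hence $|b_s|\prec a/\sqrt n+\one_{s=3}\sqrt n\,\hat\Phi$. Summing \eqref{step} over $s\le2$ gives
\begin{equation}\label{i1}
|v(A_2)|^2-|A_2|\prec a .
\end{equation}
Let $R\in\{B_0,B_1\}$. As $R$ is an independent uniform sample, the case $r=0$ of \eqref{n0} applies to it and gives $|v(R)|^2-|R|\prec a$. For any other block $B_j$, we have $\langle v(B_j),v(R)\rangle=\sum_{z\in B_j}u^R_{P_\ell}(z)$. Conditionally on $R$ and the blocks before $B_j$, Bernstein's inequality gives
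\[\langle v(B_j)+b_j,v(R)\rangle\prec\sqrt n\,\Vert u^R_{P_\ell}\Vert_{L^2(\mu)}+\Vert u^R_{P_\ell}\Vert_\infty\prec a .\]
So, for $s\ge2$,
\begin{equation}\label{i2}
\langle v(A_{s-1}),v(R)\rangle-|R|\prec a+n\hat\Phi .
\end{equation}
Expand \eqref{step} using \eqref{i1}, \eqref{i2} and $2|R_r|\hat\Psi_r=\nu_r(Q_rP_\ell)$. We find
\[\omega_s(P_\ell)-\nu_s(P_\ell)+\sum_{r^+=s}\nu_r(Q_rP_\ell)+\one_{s=3}\Delta_\ell\prec a^2/n+a\hat\Phi .\]
Summing over $s$ proves the first claim.

Now let $\ell\le L$, so that $\hat\Phi=1$. By \eqref{step},
\[|v(A_s)|^2\le|v(A_{s-1})-b_s|^2+m_s+\nu_s(P_\ell).\]
For $s\ge3$, we have $m_s+\nu_s(P_\ell)\prec n^{1-\eps}$, and $|\hat\Psi_{s-1}v(B_0)|^2\prec n^{1-\eps}$ by \eqref{psi}. Moreover, $v(A_2)-b_3=-\hat\Psi_2v(B_0)$, and $b_s=\hat\Psi_{s-1}v(B_0)$ for $s>3$. By induction, $|v(A_s)|^2\prec n^{1-\eps}$ for $3\le s\le J$.
\end{proof}

We next compare the errors with the gain $\Delta_\ell$. Let $\beta:=(4-d)/(d+2)>-1$. For $0\le k\le12d+40$ and $\ell>L$, we claim that
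\begin{equation}\label{abs}
n^{k\eps}\sqrt n\,\ell^{1-d/2}+a_\ell^2/n+a_\ell\hat\Phi(\ell)\lesssim n^{-\eps}\Delta_\ell+n^{\beta+(2k+7)\eps}.
\end{equation}
Let $\Gamma:=n^{(k+7)\eps}$ and $\alpha:=(d-2)/(2d)<1/2$. Then
\[\sqrt n\,\ell^{1-d/2}=(n^2\ell^{-d})^\alpha(n^\beta)^{1-\alpha}\le\Gamma^{-1}n^2\ell^{-d}+\Gamma n^\beta .\]
The same upper bound holds for $n\ell^{1-d}$, as one sees by distinguishing whether $\ell\le n/\Gamma$. We also have $n^2\ell^{-d}\lesssim n^{6\eps}\Delta_\ell+n^\beta$ and $a_\ell^2/n\lesssim n\ell^{1-d}+1/n$. Finally, $a_\ell\lesssim n^{1-\eps}$ because $\ell>L$. Together these give \eqref{abs}.

\begin{proof}[Proof of the theorem, part (2)]
Each point has conditional density at most $2$ given the earlier ones. So, with probability $1-o(1)$, the angle between any two points has sine at least $n^{-2}$. In that case \eqref{geg} gives $|T_\ell|\lesssim1$ for all $\ell>n^6$. By Lemma \ref{C}, with probability $1-o(1)$ we have $T_\ell\le0$ for all $\ell\le L$.

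Let $L<\ell\le n^6$. By \eqref{geg},
\[V(P_\ell)^2\lesssim\int_0^{\pi/2}(1+n\theta^d)\,\ell(1+\ell\theta)^{1-d}\diff\theta\lesssim\log(1+\ell)+n\ell^{2-d}.\]
So $\tilde\nu(P_\ell)\prec n^{2\eps}(1+\sqrt n\,\ell^{1-d/2})$ by \eqref{left}. As $\beta\ge0$ for $d\le4$, Lemma \ref{C} and \eqref{abs} give
\[T_\ell+\Delta_\ell\prec n^{-\eps}\Delta_\ell+n^{\beta+11\eps}.\]
Thus $\sup_\ell T_\ell\le n^{\beta+12\eps}$ with probability $1-o(1)$. Since $\eps$ is arbitrarily small, \eqref{mse} concludes.
\end{proof}

\begin{proof}[Proof of the theorem, part (3)]
Now $\beta\le-1/7$, and $\eps$ is a small constant depending on $d$. Since $T_\ell\le n^2$ always, it suffices to treat large $n$. We first modify the measure $\omega$ near $t=\pm1$, and then realize the modified measure approximately by a configuration.

\smallskip\emph{The modified measure.} Let
\[\gamma:=(3d+10)\eps,\qquad\rho:=n^{(\gamma-2)/d},\qquad\chi(t):=t^{2\lceil\rho^{-2}\rceil},\qquad F_\ell:=(1-\chi)P_\ell .\]
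We have $\chi\le e^{-\sin^2\theta/\rho^2}$, $\sigma(\chi)\lesssim\rho^d$ and $1-\chi\lesssim\min(1,\sin^2\theta/\rho^2)$. Set
\[\eta:=\Big(n(n-1)-\sum_{k\ge1}D_k\Delta_kP_k\Big)\sigma,\qquad\omega^*:=(1-\chi)\omega+\chi\eta .\]
By \eqref{phi}, $0\le\eta\le2n^2\sigma$, so $\omega^*$ is a positive measure. Also $\eta(1)=\omega(1)$ and $\eta(P_k)=-\Delta_k$ for $k\geq1$. Let $L<\ell\le n^6$ and write $\chi P_\ell=\sum_kc_kP_k$. Lemma \ref{C} gives
\begin{equation}\label{star}
\omega^*(P_\ell)=\eta(P_\ell)+(\omega-\eta)(F_\ell)=-\Delta_\ell+\tilde\nu(F_\ell)+E_\ell-\sum_{k\ge1}c_kE_k .
\end{equation}

The $c_k$ are nonnegative with sum $1$, and $c_k=D_k\sigma(\chi P_\ell P_k)\lesssim D_k\rho^d$. Splitting the sum at $k=1/\rho$, we get $\sum_{k\ge1}c_k/D_k\lesssim\rho^{d-1}$. From $\hat\Phi(k)\le\min(1,nk^{-d})$ we deduce $\hat\Phi(k)\lesssim\min(n/D_k,\sqrt{n/D_k})$, whence $E_k\prec n^{3/2}/D_k+1/n$. As $d\ge5$,
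\[\sum_{k\ge1}c_kE_k\prec n^{3/2}\rho^{d-1}+1/n\lesssim n^{\gamma-1/10}.\]

To bound $\tilde\nu(F_\ell)$, we use $|F_\ell F_\ell'|\le(1-\chi)|P_\ell P_\ell'|+(1-\chi)P_\ell^2|\chi'|$. Since $\int_0^\infty(1+y)^{3-d}\diff y$ is finite, \eqref{geg} gives
\[\int_0^\pi nw(1-\chi)|P_\ell P_\ell'|\diff\theta\lesssim(1+\ell\rho)^{-2}+n\ell^{2-d},\qquad(1-\chi)P_\ell^2\lesssim(1+\ell\rho)^{-2}.\]
Integration by parts gives $\int_0^\pi nw|\chi'|\diff\theta=2+n\sigma(\chi)\lesssim1$. So \eqref{left} yields
\[\tilde\nu(F_\ell)\prec n^{2\eps}(1+\ell\rho)^{-1}+n^{2\eps}\sqrt n\,\ell^{1-d/2}.\]
The first term is at most $n^{-\eps}$ if $\ell\rho\ge n^{3\eps}$. Otherwise it is $O(n^{-\eps}\Delta_\ell)$, because then $\Delta_\ell\gtrsim n^{\gamma-6\eps-3d\eps}=n^{4\eps}$. Inserting these bounds and \eqref{abs} into \eqref{star}, we obtain
\begin{equation}\label{good}
\omega^*(P_\ell)+\Delta_\ell\prec n^{-\eps}(1+\Delta_\ell)\qquad(L<\ell\le n^6).
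\end{equation}
For $\ell>n^6$, we simply have $|\omega^*(P_\ell)|\le n^2\Vert F_\ell\Vert_\infty+2n^2D_\ell^{-1/2}=o(1)$.

\smallskip\emph{The modified configuration.} Let $S:=\{t:\sin\theta\le n^\eps\rho\}$ and $\rho_1:=n^{-1/(d-1)}$, so that $n^\eps\rho\le\rho_1/2$. Call two points \emph{close} if their inner product is in $S$, and \emph{neighbours} if their angle satisfies $\sin\theta\le\rho_1$. All conditional densities are at most $2$. Hence, in expectation, there are $O(n^{\gamma+d\eps})$ close pairs, of which $O(n^{\gamma+d\eps}\cdot n\rho_1^d)=o(1)$ have a third point as a neighbour, and $O(n^2\rho_1^d)=o(n)$ points have a neighbour. So, with probability $1-o(1)$:
\begin{itemize}
\item there are at most $n^{2\gamma}$ close ordered pairs;
\item a point in a close pair has no neighbour other than its partner;
\item at least $n/2$ points have no neighbour.
\end{itemize}
We work on this event, where $N:=\lfloor\omega^*(S)/2\rfloor\le n^{2\gamma}$. For $1\le i\le N$, let $t_i\in S$ be the first point at which the distribution function of $\one_S\omega^*$ reaches $2i$. The distribution function of the measure giving mass $2$ to each $t_i$ differs from it by at most $2$. By \eqref{geg}, the total variation of $P_\ell$ is bounded independently of $\ell$. Integrating by parts, we get, uniformly in $\ell\ge1$,
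\begin{equation}\label{quant}
2\sum_{i\le N}P_\ell(t_i)=\omega^*(\one_SP_\ell)+O(1).
\end{equation}

Remove from $x$ exactly $2\lceil n^{2\gamma}\rceil$ points: all those in close pairs, and some without neighbours. Then add the same number of points: $N$ pairs with inner products $t_1,\dots,t_N$, and single points. We place them one after another, so that an added point has no neighbour among the original or added points, except its partner if it has one. This is possible because $4n$ caps of radius $4\rho_1$ have total measure $o(1)$. Call the new $n$-tuple $x'$. Its close pairs are exactly the $N$ added pairs, so
\begin{equation}\label{new}
T_\ell(x')=\omega(\one_{S^c}P_\ell)+2\sum_{i\le N}P_\ell(t_i)+G_\ell ,
\end{equation}
where $G_\ell$ accounts for the pairs that were lost or created and are not close. None of these is a pair of neighbours.

Let $0\le\psi\le1$ be a tame function that vanishes for $\sin\theta\le\rho_1/2$ and equals $1$ for $\sin\theta\ge\rho_1$. Then
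\[|G_\ell|\lesssim n^{2\gamma}\sup_y\Big|\sum_j(\psi P_\ell)(y\cdot x_j)\Big|+n^{4\gamma}\Vert\psi P_\ell\Vert_\infty .\]
By \eqref{geg}, the choice of $\rho_1$ and the Cauchy--Schwarz inequality, the three quantities $\Vert\psi P_\ell\Vert_\infty$, $\sqrt n\Vert\psi P_\ell\Vert_2$ and $n|\sigma(\psi P_\ell)|=n|\sigma((1-\psi)P_\ell)|$ are $O(\sqrt{n/D_\ell})$. As $x$ is regular, it follows that
\[G_\ell\prec n^{4\gamma}\sqrt{n/D_\ell}\qquad(1\le\ell\le n^6).\]
For $\ell>n^6$, we have trivially $|G_\ell|\lesssim n^2\sqrt{n/D_\ell}=o(1)$.

We can now conclude; the following bounds hold simultaneously with probability $1-o(1)$. For $\ell\le L$, \eqref{new} and Lemma \ref{C} give $T_\ell(x')=T_\ell+O(n^{2\gamma})+G_\ell\le0$. Outside $S$ we have $\chi\le e^{-n^{2\eps}}$, so \eqref{quant} and \eqref{new} give
\[T_\ell(x')=\omega^*(P_\ell)+G_\ell+O(1).\]
This is $O(1)$ for $\ell>n^6$. For $L<\ell\le n^6$, apply \eqref{abs} with $k\eps=4\gamma$ to get $G_\ell\prec n^{-\eps}(1+\Delta_\ell)$. With \eqref{good}, this gives $T_\ell(x')\le-\Delta_\ell/2+O(1)$. Hence $\sup_{\ell\ge1}T_\ell(x')\le C_d$, as required by \eqref{mse}.
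\end{proof}

We now show that asymptotically optimal configurations must contain distances much smaller than $n^{-1/d}$.

\begin{prop}
Let $d\ge2$ and $\kappa>0$. There is $c>0$ such that, for large $n$, every $x\in(\sd)^n$ with $|x_i-x_j|\ge\kappa n^{-1/d}$ for all $i\ne j$ satisfies $\MSE(Ux)\ge(1+c)/n$.
\end{prop}

\begin{proof}
In \eqref{low}, we now have $M=O(n^{2/d})$. By a volume comparison, at least $n/2$ points have another point within distance $O(n^{-1/d})$. For each of these pairs, $\tau_{ij}^M$ is bounded below by a positive constant depending on $d$ and $\kappa$. So $\sup_\ell T_\ell(x)\ge cn$.
\end{proof}

\begin{proof}[Proof of the corollary]
By Schoenberg's theorem \cite{Sch}, $K=\sum_{\ell\ge0}k_\ell P_\ell$ with $k_\ell\ge0$ and $\sum k_\ell=K(1)$. The coefficient $k_0$ is the double integral in the statement. For $x$ as in part (3) of the theorem,
\[\sum_{i\ne j}K(x_i\cdot x_j)=n(n-1)k_0+\sum_{\ell\ge1}k_\ell T_\ell(x)\le n(n-1)k_0+C_dK(1).\]
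For the last assertion, take $K=P_\ell$ and use part (1).
\end{proof}

It remains to justify the moment bound used in \eqref{n0}. It is a weak form of the inequalities of Gin\'e, Lata\l a and Zinn \cite{GLZ}, and has a short proof.

\begin{compl}[Moments of degenerate $U$-statistics]
Let $z_1,\dots,z_m$ be independent and identically distributed. Let $g$ be a bounded symmetric kernel such that $\E g(y,z_1)=0$ and $\E g(y,z_1)^2\le b^2$ for every $y$. Then, for $q\ge2$,
\[\Big\Vert\sum_{i\ne j}g(z_i,z_j)\Big\Vert_{L^q}\le C_q\big(mb+m^{1/q}\Vert g\Vert_\infty\big).\]
\end{compl}

\begin{proof}
The sum equals $2\sum_jY_j$, where the $Y_j:=\sum_{i<j}g(z_i,z_j)$ are martingale differences. Bernstein's inequality, applied conditionally on $z_j$, gives $\Vert Y_j\Vert_{L^q}\le C_q(\sqrt m\,b+\Vert g\Vert_\infty)$.

Let $H_j^2:=\E[Y_j^2\mid z_1,\dots,z_{j-1}]$. Then $H_j$ is the Hilbert norm of $\sum_{i<j}g(z_i,\cdot)$, a sum of independent centered vectors of norm at most $b$. So $\E H_j\le\sqrt m\,b$, and the bounded differences inequality gives $\Vert H_j\Vert_{L^q}\le C_q\sqrt m\,b$. We conclude with the Burkholder--Rosenthal inequality \cite{Bu},
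\[\Big\Vert\sum_jY_j\Big\Vert_{L^q}\le C_q\Big(\Big\Vert\sum_jH_j^2\Big\Vert_{L^{q/2}}^{1/2}+\Big(\sum_j\Vert Y_j\Vert_{L^q}^q\Big)^{1/q}\Big).\qedhere\]
\end{proof}

\end{document}
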